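# A Direct Proof of the Closed-Loop Guarantees of Data-Driven Min-Max MPC with Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Berberich and Allgöwer (2026) proposed a data-driven min-max model predictive control (MPC) scheme for unknown linear systems with a static scalar nonlinearity satisfying an integral quadratic constraint (IQC). This paper gives a short, self-contained proof of its recursive feasibility, exponential stability and constraint satisfaction. The Lyapunov decrease follows by evaluating the synthesis inequality at a single vector, and one identity relates the two optimization problems of the scheme. The data matrix, which is singular for two or more states, is never inverted. The multipliers obey sign and invertibility conditions that are implicit in the original formulation. Since the optimal cost is not attained, stability is proved for solutions that are no worse than two stored candidates, which includes all sufficiently accurate solutions. For a singular state weight, the strict inequality is imposed with a fixed margin, and an example shows that stability can fail otherwise.

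## 1. Introduction

Robust controllers can be designed from data by describing all consistent models through a quadratic matrix inequality (van Waarde et al., 2022). Xie et al. (2024a) combine such a description with the min-max MPC of Kothare et al. (1996). Extensions cover linear parameter-varying (LPV) systems (Xie et al., 2024b) and nonlinear systems with known basis functions (Wei et al., 2026).

Unknown nonlinearities satisfying an IQC are treated by Xie et al. (2026). Their main result, Theorem 3, states that initial feasibility implies recursive feasibility, exponential stability and constraint satisfaction. Its proof rests on a characterization of the consistent models, two applications of the dualization lemma (Scherer and Weiland, 2000) and a chain of Schur complements. The closing steps are referred to two theorems of Xie et al. (2024a), one of which uses the S-procedure. The closest argument without dualization is the LPV proof of Xie et al. (2024b, Theorem 1). It takes two Schur complements, multiplies by the uncertain matrices, and then takes two more Schur complements and a congruence.

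In this paper, the Lyapunov decrease comes from one substitution, and the equivalence of the two optimization problems from one completion of squares. No outside result is invoked. Several ideas are borrowed:

- Testing the inequality along the uncertain matrices follows Xie et al. (2024b).
- Writing a sector nonlinearity as a gain is classical (Boyd et al., 1994).
- Our test vector reflects the conjugacy of primal and dual storage functions (Goebel et al., 2004).
- The receding-horizon argument follows Kothare et al. (1996) and Xie et al. (2024a), with optimality replaced by a comparison as in suboptimal MPC (Scokaert et al., 1999; Pannocchia et al., 2011).

The original statement needs care in four places.

1. It involves the inverse of a data matrix that is singular unless the state is scalar. We write both problems without this inverse, which changes nothing when it exists.
2. It presupposes conditions on the multipliers, which we state in (4).
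3. It refers to minimizers, which do not exist. We prove it for all sufficiently accurate solutions.
4. It allows a singular state weight, for which arbitrarily accurate solutions may fail to stabilize. We cover this case by keeping a fixed margin in the strict inequality. No margin is needed for a positive definite weight.

Section 2 describes the setting, and Section 3 contains the proof. Section 4 gives a counterexample without the margin or the sign condition. Section 5 concludes.

*Notations:* $(a,b)$ is the column vector obtained by stacking $a$ and $b$. For $P\succeq0$, we set $\|x\|_P^2=x^\top Px$. The extreme eigenvalues of $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$.

## 2. Problem Setup

The plant is
$$
x_{t+1}=A_sx_t+B_su_t+B_\omega\Delta(z_t),\qquad z_t=Cx_t+Du_t, \tag{1}
$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $z_t\in\mathbb R$. The matrices $B_\omega,C,D$ are known. The matrices $A_s,B_s$ and the map $\Delta:\mathbb R\to\mathbb R$ are unknown. A set $\boldsymbol\Pi$ of symmetric $2\times2$ multipliers is given.

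**Assumption 1.** Every finite sequence $q_t=(\Delta(z_t),z_t)$ satisfies $\sum_t q_t^\top\Pi q_t\ge0$ for every $\Pi\in\boldsymbol\Pi$.

Let $\boldsymbol\Delta$ be the set of maps with this property. Sequences of length one show that it is equivalent to
$$
(\Delta(z),z)^\top\Pi\,(\Delta(z),z)\ge0\qquad\forall z\in\mathbb R,\ \Pi\in\boldsymbol\Pi. \tag{2}
$$

The data are a trajectory of (1) with states $x_0^d,\dots,x_{T_f}^d$ and corresponding $u_i^d,z_i^d$ for $0\le i<T_f$. The task is to stabilize the origin by a feedback $u_t=F_tx_t$ subject to $\|x_t\|_{S_x}\le1$ and $\|u_t\|_{S_u}\le1$, where $S_x\succeq0$ and $S_u\succ0$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succeq0$.

## 3. Direct analysis of min-max MPC with IQCs

Section 3.1 extracts two inequalities from the IQC. Section 3.2 applies them to the optimization problems, and Section 3.3 treats the closed loop.

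### 3.1 Data and multipliers

Let $\Sigma$ consist of all $(A,B)$ that reproduce the data together with some map in $\boldsymbol\Delta$. Under Assumption 1, $(A_s,B_s)\in\Sigma$. For $\tilde\Pi\in\boldsymbol\Pi$, the data matrix is
$$
S=\sum_{i=0}^{T_f-1}E_i\tilde\Pi E_i^\top,\qquad
E_i=\begin{bmatrix}x_{i+1}^d&B_\omega z_i^d\\-x_i^d&0\\-u_i^d&0\end{bmatrix}. \tag{3}
$$
Its lower right block of size $n_x+n_u$ is denoted by $S_{22}$. Throughout Section 3, the multipliers $\Pi,\tilde\Pi\in\boldsymbol\Pi$ are subject to
$$
\det\Pi\ne0,\qquad \Pi_{11}<0,\qquad S_{22}\prec0. \tag{4}
$$
Remark 2 explains why these conditions are implicit in the original scheme.

**Lemma 1.** *Let $(A,B)\in\Sigma$ and $\Delta\in\boldsymbol\Delta$, and suppose (4) holds.*

*a) If $\xi=[I\ A\ B]^\top a$ for some $a\in\mathbb R^{n_x}$, then $\xi^\top S\xi\ge0$.*

*b) For each $z$ there is $\delta\in\mathbb R$ with $\Delta(z)=\delta z$ and $(-1,\delta)^\top\Pi^{-1}(-1,\delta)\le0$.*

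**Proof.** a) Let $\Delta'\in\boldsymbol\Delta$ reproduce the data together with $(A,B)$. Then
$$
E_i^\top\xi=(a^\top B_\omega)\,(\Delta'(z_i^d),z_i^d), \tag{5}
$$
so (2) applies to each summand of $\xi^\top S\xi$.

b) From (2) and $\Pi_{11}<0$ we get $\Delta(0)=0$. Take $\delta=\Delta(z)/z$ if $z\neq0$, and $\delta=\Delta(1)$ otherwise. By (2), $(\delta,1)^\top\Pi(\delta,1)\ge0$. Thus $\Pi$ is not negative definite, and (4) gives $\det\Pi<0$. Finally,
$$
(-1,\delta)^\top\Pi^{-1}(-1,\delta)=\frac{(\delta,1)^\top\Pi(\delta,1)}{\det\Pi}\le0.\qquad\square
$$

**Remark 1.** If $n_x\ge2$, there is $a\ne0$ with $a^\top B_\omega=0$, and (5) gives $S\xi=0$. Hence an argument that inverts $S$ applies only to scalar states.

### 3.2 The min-max MPC problems

Given $P\succ0$, a gain $F$, vectors $x,v\in\mathbb R^{n_x}$ and $\omega\in\mathbb R$, we abbreviate
$$
r=(x,Fx),\quad z=(C+DF)x,\quad q=(\omega,z),\quad x^+=v+B_\omega\omega,
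$$
and $d(x)=\|x\|_P^2-\ell(x,Fx)$. Whenever $S\eta=(v,-r)$, we set
$$
K=d(x)-\|x^+\|_P^2-q^\top\Pi q+\eta^\top S\eta .
$$
This value does not depend on the choice of $\eta$. At the state $x_t$, **problem (P)** minimizes $\gamma>0$ over $P\succ0$, $F$, $\Pi$, $\tilde\Pi$ subject to
$$
\|x_t\|_P^2\le\gamma, \tag{P1}
$$
$$
K>0\quad\text{whenever }(x,\omega,v)\ne0\text{ and }S\eta=(v,-r), \tag{P2}
$$
$$
P\succeq\gamma F^\top S_uF,\qquad P\succeq\gamma S_x. \tag{P3}
$$
If $S$ is invertible, then $\eta^\top S\eta=-(v,r)^\top M(v,r)$ with $M=\operatorname{diag}(I,-I)S^{-1}\operatorname{diag}(-I,I)$. In that case $-K$ is the quadratic form of inequality (10c) of Xie et al. (2026), and (P) is their problem (10).

For $a\in\mathbb R^{n_x}$, $b\in\mathbb R$ and $c\in\mathbb R^{n_x+n_u}$, let
$$
p=(-B_\omega^\top a,\,b),\qquad \xi=(a,c),
$$
and let $N$ be the symmetric matrix of the form $(a,b,c)\mapsto a^\top Ha+p^\top\Pi^{-1}p-\xi^\top S\xi$. **Problem (D)** maximizes $\lambda>0$ over $H,L,\Pi,\tilde\Pi$ subject to
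$$
H\succeq\lambda x_tx_t^\top, \tag{D1}
$$
$$
\begin{bmatrix}N&\Gamma&0\\ \Gamma^\top&H&\Phi^\top\\0&\Phi&I\end{bmatrix}\succ0,\qquad
\Gamma=\begin{bmatrix}0\\CH+DL\\H\\L\end{bmatrix},\quad
\Phi=\begin{bmatrix}R^{1/2}L\\Q^{1/2}H\end{bmatrix}, \tag{D2}
$$
$$
\lambda H\succeq L^\top S_uL,\qquad \lambda H\succeq HS_xH. \tag{D3}
$$
This is their problem (20), with $M^{-1}$ expressed through $S$ and with (D3) written so that $S_x$ may be singular.

Since (D2) implies $H\succ0$, we identify the variables through $P=H^{-1}$, $F=LP$ and $\gamma=1/\lambda$. Congruence with $P^{1/2}$ shows that (D1) is equivalent to (P1), and congruence with $P$ turns (D3) into (P3). At the vector $(a,b,c,-Px,e)$, the quadratic form in (D2) equals $G+\|e-\Phi Px\|^2$, where
$$
G=d(x)+\|a\|_H^2-2(bz+c^\top r)+p^\top\Pi^{-1}p-\xi^\top S\xi. \tag{6}
$$
Thus (D2) says exactly that $G$ is positive definite in $(x,a,b,c)$.

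The next theorem is the central step.

**Theorem 1.** *Suppose (4) and (D2) hold. For all $(A,B)\in\Sigma$, $\Delta\in\boldsymbol\Delta$ and $x\in\mathbb R^{n_x}$, the successor $x^+=(A+BF)x+B_\omega\Delta(z)$ satisfies*
$$
\|x^+\|_P^2\le\|x\|_P^2-\ell(x,Fx). \tag{7}
$$

**Proof.** Write $\Delta(z)=\delta z$ as in Lemma 1, and evaluate $G$ at
$$
a=Px^+,\qquad b=\delta B_\omega^\top a,\qquad c=[A\ B]^\top a .
$$
Then $p$ is a multiple of $(-1,\delta)$ and $\xi=[I\ A\ B]^\top a$, so Lemma 1 gives $p^\top\Pi^{-1}p-\xi^\top S\xi\le0$. Moreover,
$$
bz+c^\top r=a^\top x^+=\|a\|_H^2=\|x^+\|_P^2 .
$$
Hence $0\le G\le d(x)-\|x^+\|_P^2$. $\square$

If (D1) also holds, summing (7) shows that the worst-case infinite-horizon cost of $u=Fx$ from $x_t$ is at most $\gamma$.

Theorem 1 suffices for the closed-loop analysis of (D). The following result is needed only to include (P).

**Theorem 2.** *Under Assumption 1 and (4), problems (P) and (D) have the same feasible points.*

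**Proof.** It remains to compare (P2) with (D2). If $S\eta=(v,-r)$, then $bz+c^\top r=a^\top x^++p^\top q-\xi^\top S\eta$. Inserting this in (6) gives
$$
G-K=\|a-Px^+\|_H^2+\hat p^\top\Pi^{-1}\hat p-\hat\xi^\top S\hat\xi, \tag{8}
$$
where $\hat p=p-\Pi q$ and $\hat\xi=\xi-\eta$.

Assume (P2) and fix $(x,a,b,c)$. By (4), we can choose $\omega$ so that the first entry of $\hat p$ is zero, and $\eta=(a,c')$ so that the lower block of $S\eta$ is $-r$. Let $v$ be the upper block. The right side of (8) becomes
$$
\|a-Px^+\|_H^2+\frac{\Pi_{11}}{\det\Pi}\|\hat p\|^2+\|c-c'\|_{-S_{22}}^2 .
$$
The proof of Lemma 1 showed $\det\Pi<0$, so $G\ge K\ge0$. If $G=0$, then $(x,\omega,v)=0$ and all three terms vanish. This gives $a=0$, $p=0$ and $c=c'=0$. Hence (D2) holds.

Assume (D2) and fix $(x,\omega,v,\eta)$ with $S\eta=(v,-r)$. Put $a=Px^+$. Choose $b$ so that $\hat p$ is a multiple of a vector $(-1,\delta)$ from Lemma 1, and $c$ so that $\hat\xi$ is in the range of $[I\ A_s\ B_s]^\top$. By Lemma 1 and (8), $K\ge G\ge0$. If $K=0$, then $(x,a,b,c)=0$ and $0=\hat p^\top\Pi^{-1}\hat p=\Pi_{11}\omega^2$. Thus $\omega=0$ and $v=Ha=0$. Hence (P2) holds. $\square$

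**Remark 2.** Xie et al. (2026) identify the feasible points of the two problems, and any point feasible for both satisfies (4). Indeed, (D) contains $\Pi^{-1}$, (P2) with $x=v=0$ forces $\Pi_{11}<0$, and (6) with only $c\neq0$ forces $S_{22}\prec0$. For their sector multipliers, $q^\top\Pi q=\tau(\omega-\alpha z)(\beta z-\omega)$ with $\alpha<\beta$ and $\tau>0$, condition (4) excludes nothing once (D) is feasible.

We now specify what it means to solve these problems. Multiplying $(\gamma,P)$ by a factor slightly below one preserves (P1), (P3) and the strict inequality (P2). Therefore the infimum is never attained. We ask only for a consequence of optimality, namely that the selected point is no worse than two stored ones.

We say that a feasible point has *margin* $\varepsilon\ge0$ if it remains feasible when $Q$ is replaced by $Q+\varepsilon I$. By strictness, every feasible point has some positive margin.

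**Algorithm 1 (receding-horizon scheme).** Fix a point that is feasible at $x_0$, and give it the index $-1$. Fix a margin $\varepsilon$ of this point with $Q+\varepsilon I\succ0$, taking $\varepsilon=0$ if $Q\succ0$. For $t=0,1,\dots$:

1. Measure $x_t$.
2. Select a point $(\gamma_t,P_t,F_t,\Pi_t,\tilde\Pi_t)$ that is feasible at $x_t$ with margin $\varepsilon$ and satisfies
$$
\|x_t\|_{P_t}^2\le\mu_t:=\min\{\|x_t\|_{P_{t-1}}^2,\ \|x_t\|_{P_{-1}}^2\}. \tag{9}
$$
3. Apply $u_t=F_tx_t$.

Remark 3 shows that sufficiently accurate solutions satisfy (9) automatically.

### 3.3 Closed-loop guarantees

**Theorem 3.** *Suppose Assumption 1 holds and (P) or (D), with multipliers subject to (4), is feasible at $t=0$. Then step 2 of Algorithm 1 can always be carried out, and in every run:*

*i) both problems are feasible at every $t\in\mathbb N$;*

*ii) the origin is exponentially stable: with $\kappa=\lambda_{\min}(Q)+\varepsilon$ and $\rho=\lambda_{\max}(P_{-1})$, we have $0<\kappa\le\rho$ and*
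$$
\|x_t\|^2\le\frac\rho\kappa\Big(1-\frac\kappa\rho\Big)^t\|x_0\|^2
$$
*for every initial state with $\|x_0\|_{P_{-1}}^2\le\gamma_{-1}$;*

*iii) $\|x_t\|_{S_x}\le1$ and $\|u_t\|_{S_u}\le1$ for every $t\in\mathbb N$.*

*Claims i) and iii) hold for any selection of feasible points, without (9) or a margin.*

**Proof.** By Theorem 2, we need not distinguish (P) from (D). Let $V_t=\|x_t\|_{P_t}^2$.

i) Theorem 1 gives $\|x_{t+1}\|_{P_t}^2\le V_t\le\gamma_t$. Only (P1) involves the state, so the point selected at time $t$ is feasible at time $t+1$.

iii) By (P3) and (P1), both $\|x_t\|_{S_x}^2$ and $\|u_t\|_{S_u}^2$ are at most $V_t/\gamma_t\le1$.

ii) Apply Theorem 1 with $Q+\varepsilon I$ in place of $Q$. It gives $P_t\succeq\kappa I$ for all $t\ge-1$, so $\kappa\le\rho$. Together with (9), it gives $\kappa\|x_t\|^2\le V_t\le\rho\|x_t\|^2$ and
$$
V_{t+1}\le\|x_{t+1}\|_{P_t}^2\le V_t-\kappa\|x_t\|^2\le(1-\kappa/\rho)V_t .
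$$
The bound follows. The point with index $-1$ is feasible throughout the stated ellipsoid, so the constants are uniform on a neighborhood of the origin.

Finally, suppose step 2 has been carried out at all times before $t$. If $t\ge1$, then $\mu_t\le V_{t-1}\le\dots\le V_0\le\gamma_{-1}$ and $V_{t-1}\le\gamma_{t-1}$. Hence
$$
\mu_t\le\min\{\gamma_{t-1},\gamma_{-1}\},
$$
which also holds for $t=0$. The stored point attaining the minimum in (9) therefore satisfies (P1) at $x_t$, and it is a valid selection. $\square$

**Remark 3.** Let $x_t\ne0$. The stored point just used remains feasible when its $\gamma$ is lowered to $\mu_t$. Since the infimum over points with margin $\varepsilon$ is not attained, it is strictly below $\mu_t$. Every sufficiently accurate solution thus has $V_t\le\gamma_t\le\mu_t$, which is (9). For $x_t=0$, (9) is trivial.

The original proof treats the output of an alternating iteration between (P) and (D) as optimal. We make no claim about the accuracy of that iteration. If it returns no valid selection, the stored point can be used instead.

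## 4. Example

This section shows that neither the margin for singular $Q$ nor the condition $\Pi_{11}<0$ can simply be omitted. Consider
$$
x_{t+1}=\tfrac34x_t+u_t+\tfrac14\Delta(x_t),\qquad
\Delta(z)=\begin{cases}z,&|z|<1,\\-z,&|z|\ge1.\end{cases}
$$
Assumption 1 holds for the multipliers $\tau\operatorname{diag}(-1,1)$ with $\tau>0$. Let $R=S_x=S_u=1$ and $0<x_0<1$. The data are the states $0,1,\frac12$ and the inputs $1,0$. With parameters $\tau,\tilde\tau$ for $\Pi,\tilde\Pi$,
$$
\xi^\top S\xi=\tilde\tau\big[\tfrac1{16}a^2-(\tfrac12a-c_1)^2-(a-c_2)^2\big].
$$
Thus $S$ is invertible and (4) holds. The minimum of $G$ over $b$ and $c$ is
$$
\Big(\frac1P-\frac1{16\tau}-\frac{\tilde\tau}{16}\Big)a^2-(1+2F)ax+\Big(P-Q-F^2-\tau-\frac{1+F^2}{\tilde\tau}\Big)x^2. \tag{10}
$$

*No margin.* Let $Q=0$, $P=s$, $F=-s$ and $\tau=1/\tilde\tau=s/4$. Then (10) becomes
$$
\frac{a^2}{2s}-(1-2s)ax+\Big(\frac s2-s^2-\frac{s^3}4\Big)x^2,
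$$
which is positive definite for $0<s<4/9$. For $0<x_t<1$, these points are feasible with $\gamma=sx_t^2$, so the infimum is zero. Any decreasing summable sequence $s_t\in(0,4/9)$ satisfies (9), and it can be chosen to meet any prescribed positive tolerances on the cost. However, $x_{t+1}=(1-s_t)x_t$ converges to a positive limit.

*No sign condition.* Adding the matrices $\tau I$, $\tau>0$, to $\boldsymbol\Pi$ preserves Assumption 1. For $\Pi=\tau I$, the term $-1/(16\tau)$ in (10) changes sign. Given any $P>Q\ge0$, choose $\tilde\tau$ large and then $\tau$ small. Then $F=0$ satisfies (D1)–(D3) with $\gamma=Px_t^2$, although it yields $x_{t+1}=x_t$.

## 5. Conclusion

We gave a direct proof of the closed-loop guarantees of data-driven min-max MPC with IQCs, for multipliers satisfying (4) and in every state dimension. One test vector yields the Lyapunov decrease, and one identity links the two optimization problems. Recursive feasibility and constraint satisfaction hold for arbitrary feasible solutions. Exponential stability holds for all sufficiently accurate solutions, with a fixed margin if the state weight is singular. The argument uses the pointwise inequality (2), so uncertainties with memory require further work.
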